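# Pathological spectra of the Fisher information metric survive every feedforward normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conventional deep neural network with random weights and large width $M$, the largest eigenvalue of the Fisher information matrix (FIM) exceeds the typical one by a factor of order $M^2$. The eigenvalues of a metric depend on the coordinates, and normalization methods change the coordinates. We ask how much of the pathology they can remove.

We prove that a factor of order $M$ remains under every parameterization whose hidden layers do not depend on the readout weights. This class contains batch normalization, weight normalization, whitening and arbitrary couplings between hidden layers. Plain mean subtraction is already optimal within it. The remaining factor comes from the mean of the backpropagated signals. For smooth activation functions, we reduce it to $O(\log M)$ by an explicit global change of coordinates that costs one extra backward pass. We also show that of order $\log M$ bits of information per readout weight are necessary and sufficient for such a cure. These results hold at any fixed depth, for linear and softmax outputs. The same coordinates make the eigenvalue statistics of the neural tangent kernel independent of the width and sample size, up to the logarithm, throughout the overparameterized regime.

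## 1 Introduction

Training of deep neural networks (DNNs) relies heavily on normalization. Batch normalization [4], weight normalization [5] and whitening [6] leave the set of representable functions unchanged and describe it by new parameters. One hopes that the loss is better conditioned in those parameters. A theory of normalization should tell us how far this hope can be realized.

The Fisher information matrix (FIM) makes the question quantitative. It is the Riemannian metric of the model [7], and its eigenvalues set the admissible learning rate and the speed of learning in each direction. LeCun et al. [8] showed that a non-zero mean of the inputs creates a large eigenvalue. Karakida, Akaho and Amari [1, 2] found that in non-centered random DNNs of width $M$, the mean eigenvalue is of order $1/M$ and the largest is of order $M$. They called such spectra pathological. They also found them in the FIM for softmax output, in the neural tangent kernel (NTK), and in a metric $A$ for the input and feature spaces.

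Normalization methods have so far been examined one at a time. In [3], mean subtraction in the last layer is shown to remove the eigenvalues of order $M$, whereas layer normalization, and in many settings batch normalization of the hidden layers, do not. Random matrix theory describes finer features of the spectrum in the standard coordinates [9, 10, 11]. In particular, Benigni and Paquette [11] note that in a two-layer network the mean slope of the activation creates a low-rank group of outliers.

On the algorithmic side, Schraudolph [12] and Raiko et al. [13] proposed centering slopes as well as activities, with the help of shortcut connections. K-FAC [14] and bidirectional whitening [15] precondition with periodically updated statistics of both passes. The idea of treating the backward pass is thus due to these authors. To our knowledge, it has not been asked whether this is *necessary*, or what the best feedforward normalization could achieve.

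This paper answers that question. Our contributions are as follows.

- **Limit of feedforward normalization.** Suppose the hidden layers are parameterized without reference to the readout weights. Then of order $M$ eigenvalues exceed the bulk by a factor of order $M$ (Theorem 3.1). Mean subtraction attains this order (Theorem 3.2). Both statements cover ReLU networks.
- **Two-sided normalization.** One explicit diffeomorphism of the parameter space, fixed before the weights are drawn, reduces the factor to $O(\log M)$ (Theorem 4.1). It changes neither the architecture nor the function, and it estimates no covariance matrix.
- **Connection to NTK.** A scale-independent NTK was observed numerically in [1] for sample sizes proportional to $M$. Up to a logarithm, our coordinates provably give one for sample sizes up to the number of parameters (Corollary 4.2).
- **Amount of feedback.** The attainable factor decreases exponentially in the number of bits known about each readout weight, and no faster (Theorem 4.3).

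In short, feedforward normalization takes the square root of the pathology, and the rest can only be removed with information from the output side.

## 2 Preliminaries

### 2.1 Model

We use the fully-connected network of [1],
$$u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad h^0=x,\qquad f=u^L\in\mathbb R^C .$$
The input and hidden layers all have width $M$. The depth $L\ge2$ and the number of outputs $C$ are fixed. The parameter vector $\theta$ has $P\sim(L-1)M^2$ entries. We call $W^L$ the *readout*, and the parameters of layers $l<L$ the *hidden parameters*. The backpropagated signals are
$$\delta^L=I_C,\qquad \delta^l=D^l(W^{l+1})^\top\delta^{l+1}\in\mathbb R^{M\times C},\qquad D^l=\operatorname{diag}\phi'(u^l).$$

**Random weights and biases.** All entries are independent, with $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M)$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$ and $\sigma_b\ge0$.

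**Inputs.** We take $x\sim\mathcal N(0,I_M)$. The symbol $\mathrm E$ averages over inputs only, while $\mathbb E$ and $\mathbb P$ refer to all the randomness. We write $\bar v=\mathrm Ev$ and $v^\circ=v-\bar v$.

**Activation functions.** Let $Dz$ be the standard Gaussian measure. We use three conditions:

1. (i) $\phi$ is Lipschitz and not affine.
2. (ii) Either $\sigma_b>0$, or $\int Dz\,\phi'(sz)\neq0$ for all $s>0$.
3. (iii) $\phi'$ is Lipschitz.

ReLU satisfies (i) and (ii). Tanh, sigmoid, softplus and GELU satisfy all three. At kinks, derivatives are those given by the chain rule with a fixed bounded version of $\phi'$.

### 2.2 Metric tensors and parameterizations

Let $g=\operatorname{softmax}(f)$ and $Q=\operatorname{diag}(g)-gg^\top$. The FIMs for regression and for classification ($C\ge 2$) are
$$F=\mathrm E[\nabla_\theta f\,\nabla_\theta f^\top],\qquad F_{cross}=\mathrm E[\nabla_\theta f\,Q\,\nabla_\theta f^\top].$$
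Throughout, $G$ stands for either of them.

If $\theta$ is a function of new parameters $\xi$ with Jacobian $J=\partial\theta/\partial\xi$, the FIM in the new parameters is
$$G_J=J^\top GJ .$$
We call any random matrix $J$ with $P$ rows a *parameterization*. It may have any number of columns. It need not be the Jacobian of a map, so preconditioners $JJ^\top$ are included. Let $T$ consist of the rows of $J$ that belong to the hidden parameters.

**Definition 2.1.** *$J$ is readout-blind if the pair (hidden parameters, $T$) is independent of $W^L$.*

The rows of the last layer are unrestricted, and $T$ may depend arbitrarily on all hidden layers and on the input distribution. A normalization that computes each layer from its own parameters and those of earlier layers is readout-blind. This covers the methods of [4, 5, 6] with population statistics, layer-wise rescalings, and the last-layer normalization of [3]. We regard each method as another description of the same random network, with its scales and shifts set to reproduce that network.

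We denote eigenvalues and singular values in decreasing order by $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$. A real index is rounded up, and values beyond the dimension are zero. The mean eigenvalue is $m_\lambda$. We measure the pathology by comparing $\lambda_{max}$ with the quantile $\lambda_{\varepsilon P}$; the choice $\varepsilon=1/2$ gives the median. The Euclidean and Frobenius norms are $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|v\|_p=(\mathrm E|v|^p)^{1/p}$.

### 2.3 Order parameters

We need the feedforward order parameters of mean field theory [16, 17]. Start from $q_1^1=\sigma_w^2+\sigma_b^2$ and $q_2^1=\sigma_b^2$. Put $s_l^2=q_1^l-q_2^l$, and let $m_l\sim\mathcal N(0,q_2^l)$ be independent of standard normal variables $z_1,z_2,\dots$. Then
$$q_1^{l+1}=\sigma_w^2\,\mathbb E\,\phi(m_l+s_lz_1)^2+\sigma_b^2,\qquad q_2^{l+1}=\sigma_w^2\,\mathbb E[\phi(m_l+s_lz_1)\phi(m_l+s_lz_2)]+\sigma_b^2 .$$
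Condition (i) gives $s_l>0$. The mean slope of a unit whose mean pre-activation is $t$ is
$$\mu_l(t)=\int Dz\,\phi'(t+s_lz).$$
This function is real-analytic and not identically zero. Hence condition (ii) gives $\mu_l(m_l)\ne0$ almost surely.

**Convention.** Fix $\eta\in(0,1)$. Every bound in Sections 3 and 4 holds with probability at least $1-\eta$ when $M$ is sufficiently large. The positive constants $c$, $K$ and $\varepsilon_0$ may depend on $\eta,L,C,\phi,\sigma_w,\sigma_b$. The constants $c$ and $K$ may also depend on $\varepsilon$ and may change from line to line. None of them depends on $M$ or on the parameterization.

## 3 Eigenvalue statistics under feedforward normalization

### 3.1 A bound for all readout-blind parameterizations

**Theorem 3.1.** *Assume (i) and (ii), and fix $\varepsilon\in(0,1)$. For each readout-blind parameterization $J$,*
$$\lambda_{cM}(G_J)\ \ge\ cM\,\lambda_{\varepsilon P}(G_J).$$

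The derivation is in Appendix B. Since $\varepsilon$ is arbitrary, all but a small fraction of the spectrum lies a factor of order $M$ below the top. Removing $o(M)$ further outliers does not help.

To see where the factor comes from, change $W^l$ by a matrix $V$ with $|V|=1$. Dropping the layer indices, the output changes by
$$\delta^\top Vh=\delta^\top V\bar h+\bar\delta^\top Vh^\circ+(\delta^\circ)^\top Vh^\circ .$$
The first term can have mean square of order $M$, and feedforward normalization removes it. The last term produces the bulk, of order $1/M$. The middle term has mean square of order one when the columns of $V$ point along $\bar\delta$. This direction is linear in the readout, so a readout-blind method cannot locate it.

The main work is to show that the middle term cannot be cancelled by changing other layers. This is a real possibility, since cancellation by the last layer is how [3] removes the largest eigenvalues.

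The mechanism also connects two metrics of [1]. The columns of $(W^l)^\top\bar\delta^l=\mathrm E[\nabla_{h^{l-1}}f]$ are the outlier eigenvectors of a diagonal block of $A$. The sharp directions that survive normalization are changes of $W^l$ that move these vectors.

### 3.2 Optimality of mean subtraction

Use the mean pre-activations $\beta^l=\bar u^l$ as parameters in place of the biases:
$$u^l=W^l(h^{l-1}-\bar h^{l-1})+\beta^l\qquad(l=1,\dots,L).\tag{1}$$
This parameterization is readout-blind.

**Theorem 3.2.** *Assume (i). In the coordinates $(W,\beta)$,*
$$\lambda_{max}(G_J)\le K,\qquad \lambda_{\varepsilon_0P}(G_J)\ge c/M .$$

See Appendix C.1 for the derivation. Under (i) and (ii), and for $\varepsilon\le\varepsilon_0$, the best ratio $\lambda_{max}/\lambda_{\varepsilon P}$ among readout-blind parameterizations is therefore exactly of order $M$. Variance normalization and even full whitening of every layer can gain only a constant factor over (1).

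**Remark: gradient methods.** On a quadratic loss with Hessian $G_J$, gradient descent is stable only for learning rates below $2/\lambda_{max}$. After any readout-blind normalization, all but $\varepsilon P$ directions therefore need at least of order $M$ steps to relax.

## 4 Two-sided normalization

### 4.1 Coordinates that remove the pathology

We now normalize the backward pass as well. The new parameters are $\xi=(\Xi^l,\beta^l)_{l\le L}$, with the same shapes as $(W^l,b^l)_{l\le L}$. Set $W^L=\Xi^L$ and $d^L=I_C$. For $l=L-1,\dots,1$, compute
$$d^l=\operatorname{diag}(\mu_l(\beta^l))\,(W^{l+1})^\top d^{l+1},\qquad R^l=\Big(\frac IM+d^l(d^l)^\top\Big)^{1/2},\qquad W^l=(R^l)^{-1}\Xi^l .\tag{2}$$
Then run the network by (1).

The signal $d^l$ is backpropagated through the mean slopes and requires no data. Since $R^l$ is a scalar matrix plus a matrix of rank at most $C$, evaluating (2) takes $O(CP)$ operations.

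**Theorem 4.1.** *Assume (i) and (iii). The map $\xi\mapsto\theta$ is a $C^1$ diffeomorphism of $\mathbb R^P$. Its Jacobian $J$ at the random network satisfies*
$$c\le\lambda_{\varepsilon_0P}(G_J)\le\lambda_{max}(G_J)\le K\log M .$$
*In particular, $\lambda_{max}/m_\lambda\le K\log M$. Moreover, $\lambda_j(G_J)\ge M\lambda_{j+KM}(G)$ for all $j$.*

The derivation is in Appendices C.2 and C.3. The last inequality says that the whole bulk is lifted by the factor $M$, so the improvement is not obtained by freezing parameters.

The key estimate is the following. Let dots denote derivatives along a direction $(V,\dot\beta)$ in the coordinates $(W,\beta)$, so that $V^l=\dot W^l$. Simultaneously for all directions,
$$\mathrm E|\dot f|^2\le|\dot\beta^L|^2+K\sum_{l=1}^L|(d^l)^\top V^l|^2+K\frac{\log M}{M}\big(|V|^2+|\dot\beta|^2\big).\tag{3}$$
Thus $O(M)$ explicit linear forms account for all the sharp directions.

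Inequality (3) also shows that condition (ii) cannot be dropped from Theorem 3.1. Take $L=2$, $\sigma_b=0$ and $\phi=\log\cosh$. Then $d^1=0$. Mean subtraction with $W^1=\sqrt M\,\Xi^1$ is readout-blind and already gives the ratio $O(\log M)$.

### 4.2 Connection to the neural tangent kernel

Draw $N$ independent inputs $x(1),\dots,x(N)$. Let $\Theta$ be the NTK [18] in the coordinates (1)–(2), scaled by $1/P$. It is the $CN\times CN$ matrix with blocks $P^{-1}\nabla_\xi f(x(n))^\top\nabla_\xi f(x(n'))$.

**Corollary 4.2.** *Assume (i) and (iii). For each sample size with $K\le N\le P$,*
$$c\le m_\lambda(\Theta)\le\lambda_{max}(\Theta)\le K\log M .$$

This is proved in Appendix C.4. For comparison, the ratio $\lambda_{max}/m_\lambda$ of the usual NTK of a non-centered network grows linearly in $N$ [1].

### 4.3 Amount of feedback from the readout

How precisely must the hidden layers know the readout? We say that $J$ *uses $B$ bits per readout weight* if $T$ is selected from a list of at most $2^{BCM}$ matrices, and the pair (hidden parameters, list) is independent of $W^L$. The selection may depend on everything. The case $B=0$ is Definition 2.1, and feeding back the signs of the readout corresponds to $B=1$.

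**Theorem 4.3.** *Let $B\ge0$, possibly depending on $M$. The following hold with constants independent of $B$.*

*(a) Assume (i) and (ii), and fix $\varepsilon\in(0,1)$. Each $J$ that uses $B$ bits per readout weight satisfies*
$$\lambda_{max}(G_J)\ge cM2^{-KB}\,\lambda_{\varepsilon P}(G_J).$$

*(b) Assume (i) and (iii). Some such $J$ satisfies $\lambda_{\varepsilon_0P}(G_J)\ge c$ and*
$$\lambda_{max}(G_J)\le K(M4^{-B}+\log M).$$

Part (a) is derived in Appendix B and part (b) in Appendix C.5. Feedback of any fixed precision leaves a factor of order $M$. Reducing it to $M^{1-\gamma}$ for any fixed $\gamma>0$ requires $B$ of order $\log M$, and $B=\frac12\log_2M$ suffices for a logarithmic factor.

## 5 Discussion

The pathology of the FIM splits into two factors of order $M$. Feedforward normalization removes one, and mean subtraction does so optimally. The other comes from the mean backpropagated signal and can be removed only with precise knowledge of the readout. Because a single explicit diffeomorphism removes both up to a logarithm, they are properties of the usual coordinates rather than of the model.

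The analysis has several limits.

- It concerns Gaussian initialization with equal widths and population statistics. It does not treat training, or initializations that change the law of the network, such as setting all batch-normalization shifts to zero.
- Layer normalization changes the function class and is not a parameterization in our sense.
- Theorem 3.1 concerns the expected FIM. We claim no analogue for sample sizes $N\ll P$.
- Theorem 4.1 bounds a fixed fraction of the eigenvalues from below, not the smallest one, and it needs a smooth activation.

It would be interesting to extend Theorem 4.1 to ReLU, to remove the logarithm, and to test (2) as a training method.

# Appendices

## A Signal propagation

We write $X=\mathcal O(t)$ if $(\mathbb E|X|^p)^{1/p}\le K_pt$ for every $p$. Such estimates can be multiplied (Hölder) and averaged over inputs (Jensen). They give $|X|\le Kt$ with any prescribed probability less than one (Markov). Each proof uses finitely many such events, so the total failure probability can be made smaller than $\eta$.

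Since $\|W^l\|=\mathcal O(1)$, the maps $x\mapsto u^l,h^l$ have Lipschitz constants $\mathcal O(1)$. We use the Gaussian Poincaré inequality $\|\psi^\circ\|_p\le K_p\|\nabla_x\psi\|_p$ for locally Lipschitz $\psi$ and $p\ge2$ [19]. Apply it to each row of a matrix $V$ and use Minkowski's inequality. For a vector-valued function $v(x)$ this gives
$$\|Vv^\circ\|_p\le K_p|V|\,\big(\mathrm E\|\nabla_xv\|^p\big)^{1/p}.\tag{A.1}$$

### A.1 Feedforward signals

**Lemma A.1.** *Let $x_1,\dots,x_n$ be independent inputs, with $n$ fixed, and let $\psi$ be a Borel function of polynomial growth. For $l<L$,*
$$\frac1M\sum_i\psi\big(u^l_i(x_1),\dots,u^l_i(x_n)\big)=\mathbb E\,\psi(m_l+s_lz_1,\dots,m_l+s_lz_n)+\mathcal O(M^{-1/2}).$$

*Proof.* Condition on the inputs and the earlier layers. The arguments of $\psi$ are then i.i.d. centered Gaussian vectors with covariance
$$S_{jk}=\sigma_w^2\,h^{l-1}(x_j)\cdot h^{l-1}(x_k)/M+\sigma_b^2 .$$
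Directly for $l=1$, and by induction otherwise, $S=S_l+\mathcal O(M^{-1/2})$, where $S_l=s_l^2I+q_2^l\mathbf 1\mathbf 1^\top$ is positive definite.

By the Marcinkiewicz–Zygmund inequality, the average is within $\mathcal O(M^{-1/2})$ of its conditional mean. That mean is a polynomially bounded function of $S$, and it is smooth near $S_l$ because the Gaussian density is. It therefore differs from its value at $S_l$ by at most $K|S-S_l|(1+|S|)^K$. ∎

Let $h=h^{l-1}$, and let $x,x'$ be independent inputs. Averaging the estimate for $S$ over some of the inputs gives
$$\begin{aligned}
\sigma_w^2|h^\circ(x)|^2/M&=s_l^2+\mathcal O(M^{-1/2}),& h^\circ(x)\cdot h^\circ(x')&=\mathcal O(\sqrt M),\\
\sigma_w^2|\bar h|^2/M+\sigma_b^2&=q_2^l+\mathcal O(M^{-1/2}),& h^\circ(x)\cdot\bar h&=\mathcal O(\sqrt M).
\end{aligned}\tag{A.2}$$

### A.2 Backpropagated signals

For $l<L$, write $\delta^l=Y^l(W^L)^\top$, where
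$$Y^l=D^l(W^{l+1})^\top D^{l+1}\cdots(W^{L-1})^\top D^{L-1}.$$
This matrix does not involve the readout. The next lemma uses the Gaussian conditioning idea of [20, 21].

**Lemma A.2.** *Let $Y,Y'$ be obtained from $Y^l$ by evaluating each factor $D^k$ at any one of the inputs $x_1,\dots,x_n$. Call the resulting factors $D_k$ and $D_k'$. Then*
$$\frac1M\operatorname{tr}(Y^\top Y')=\sigma_w^{2(L-1-l)}\prod_{k=l}^{L-1}\frac1M\operatorname{tr}(D_kD_k')+\mathcal O(1/M).$$

*Proof.* Let $\Pi_k$ project onto the span of $h^{k-1}(x_1),\dots,h^{k-1}(x_n)$. Take independent copies $U^k$ of the $W^k$, and put
$$\hat W^k=W^k(I-\Pi_k)+U^k\Pi_k,\qquad \check W^k=W^k\Pi_k+U^k(I-\Pi_k).$$
Given the inputs, the biases and all matrices of earlier layers, these are two independent copies of $W^k$. Hence all the $\hat W^k$ and $\check W^k$ are independent. The pre-activations at the $n$ inputs are functions of the inputs, the biases and the $\check W^k$. So the $\hat W^k$ are independent of all the diagonal factors.

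The difference $W^k-\hat W^k$ has rank at most $n$ and norm $\mathcal O(1)$. Replacing every explicit $W^k$ by $\hat W^k$ therefore changes the normalized trace by $\mathcal O(1/M)$.

If $X,Z$ are independent of $\hat W$, then $\operatorname{tr}(X\hat WZ\hat W^\top)$ is a Gaussian quadratic form. Its conditional mean is $\sigma_w^2\operatorname{tr}X\operatorname{tr}Z/M$, and its standard deviation is at most $\sqrt2\sigma_w^2\|X\|\|Z\|$. Hypercontractivity bounds its higher central moments. Apply this to $\hat W^{l+1},\dots,\hat W^{L-1}$ in turn. ∎

**Lemma A.3.** *Let $\hat Y^l=\bar D^l(W^{l+1})^\top\cdots(W^{L-1})^\top\bar D^{L-1}$. Then $|\bar Y^l-\hat Y^l|=\mathcal O(1)$.*

*Proof.* The matrix $\bar Y^l$ is the average of a product whose factors share one input. The matrix $\hat Y^l$ is the average of a product in which each factor has its own input. Expand $|\bar Y^l-\hat Y^l|^2/M$ into four inner products, using disjoint inputs for the two arguments of each.

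By Lemma A.2, each inner product equals $\sigma_w^{2(L-1-l)}\,\mathrm E\prod_kt_k+\mathcal O(1/M)$. Here $t_k=\operatorname{tr}(D_kD_k')/M$ involves two distinct inputs. In all four cases $\mathrm Et_k=|\bar D^k|^2/M$, and $t_k-\mathrm Et_k=\mathcal O(M^{-1/2})$ by Lemma A.1. Terms linear in these fluctuations have mean zero, so
$$\mathrm E\prod_kt_k=\prod_k\mathrm Et_k+\mathcal O(1/M).$$
The four leading terms cancel. ∎

### A.3 The bulk of the spectrum

We treat both FIMs through a scalar output $f_*$ and a weight $0<\omega\le1$. For $F$, take $f_*=f_1$ and $\omega=1$. For $F_{cross}$, take $f_*=f_1-f_2$ and $\omega=g_1g_2$. Since $v^\top Qv=\sum_{k<k'}g_kg_{k'}(v_k-v_{k'})^2\le|v|^2$, we have
$$\mathrm E[\omega\dot f_*^2]\le\dot\theta^\top G\dot\theta\le\mathrm E|\dot f|^2.\tag{A.3}$$
The output $f$ is $\mathcal O(1)$ and has Lipschitz constant $\mathcal O(1)$, and $g_k\ge e^{-2|f|}/C$. By Gaussian concentration, we may assume
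$$\mathrm E\,\omega^{-2}\le K,\qquad\text{and hence}\qquad \mathrm E\,\omega\ge c.\tag{A.4}$$
Also $\operatorname{tr}G\le\sum_l\mathrm E\big[|\delta^l|^2(|h^{l-1}|^2+1)\big]=\mathcal O(M)$.

The readout vector of $f_*$ is $a\sim\mathcal N(0,\sigma_a^2I/M)$, with $\sigma_a^2=\sigma_w^2$ or $2\sigma_w^2$. Its backpropagated signal is $\delta_*^l=Y^la$. Concentration of quadratic forms in $a$, together with Lemmas A.1 and A.2, gives
$$\delta_*^l(x)\cdot\delta_*^l(x')=\sigma_a^2\sigma_w^{2(L-1-l)}\prod_{k=l}^{L-1}\mathbb E\,\mu_k(m_k)^2+\mathcal O(M^{-1/2}).$$
For $|\delta_*^l(x)|^2$ the same formula holds with the factors $\mathbb E\,\phi'(m_k+s_kz_1)^2$. These are strictly larger, because $\phi$ is not affine. Thus, for some $c_l>0$,
$$\delta_*^{l\circ}(x)\cdot\delta_*^{l\circ}(x')=\mathcal O(M^{-1/2}),\qquad |\delta_*^{l\circ}(x)|^2=c_l+\mathcal O(M^{-1/2}).$$

Define $\Phi^l:\mathbb R^{M\times M}\to L^2$ by $\Phi^lV=(\delta_*^{l\circ})^\top V(h^{l-1})^\circ$. The operator $\Phi^l(\Phi^l)^*$ has the kernel
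$$\mathcal K(x,x')=\big(\delta_*^{l\circ}(x)\cdot\delta_*^{l\circ}(x')\big)\big((h^{l-1})^\circ(x)\cdot(h^{l-1})^\circ(x')\big).$$
By (A.2), with some $c_l'>0$,
$$\sum_j\sigma_j(\Phi^l)^4=\mathrm E\,\mathcal K(x,x')^2=\mathcal O(1),\qquad \mathcal K(x,x)=c_l'M+\mathcal O(\sqrt M).\tag{A.5}$$

By (A.4) and (A.5), the $M^2$ singular values of $\sqrt\omega\,\Phi^1$ satisfy $\sum\sigma_j^2\ge cM$ and $\sum\sigma_j^4\le K$. Those with $\sigma_j^2\ge c/(2M)$ contribute at least $cM/2$ to the first sum. By Cauchy–Schwarz, there are at least $c^2M^2/(4K)$ of them.

A change $V$ of $W^1$ with $V^\top\bar\delta_*^1=0$ gives $\dot f_*=\Phi^1V$, and this imposes only $M$ constraints. By (A.3), there is $\varepsilon_0>0$ with
$$\lambda_{2\varepsilon_0P}(G)\ge c/M.\tag{A.6}$$

## B Derivation of Theorems 3.1 and 4.3(a)

### B.1 Almost invertible matrices

Call a sequence of random square matrices *almost invertible* if it has the following property. For every $\gamma>0$ there is $c>0$ such that, for large $M$ and with probability at least $1-\gamma$, at most $\gamma M$ singular values lie below $c$. By the min–max principle, this property is preserved under products and under perturbations of Frobenius norm $\mathcal O(1)$.

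**Lemma B.1.** *Under (i) and (ii), each $\bar Y^l$ is almost invertible.*

*Proof.* By Lemma A.3, it suffices to treat the factors of $\hat Y^l$. For $W^k$, use the quarter-circle law. For $\bar D^k$, Lemma A.1 gives
$$\frac1M\sum_i(\bar D^k_{ii})^n=\mathrm E\,\frac1M\sum_i\prod_{j\le n}\phi'(u_i^k(x_j))\longrightarrow\mathbb E\,\mu_k(m_k)^n$$
in probability. The entries are bounded, so their empirical law converges to the law of $\mu_k(m_k)$. This law has no atom at zero. ∎

Let $\mathbf h=((h^0)^\circ,\dots,(h^{L-1})^\circ)\in\mathbb R^{LM}$ and $\Sigma=\mathrm E[\mathbf h\mathbf h^\top]$. By (A.1), $\|\Sigma\|=\mathcal O(1)$. The next lemma prevents cancellations between layers.

**Lemma B.2.** *Under (i), $\Sigma$ is almost invertible.*

*Proof.* Order the units by layer, and by index within each layer. Let $r$ be the $L^2$ distance from a unit to the span of the constants and all preceding units. For input units, $r=1$. We claim that, uniformly over hidden units,
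$$\lim_{c\to0}\limsup_{M\to\infty}\mathbb P(r<c)=0.\tag{B.1}$$

Consider the unit $h_i^l$. Let $w$ be its incoming weights, and put $h=h^{l-1}$ and $\beta=\bar u_i^l$. Let $\mathrm{He}_n$ denote the probabilists' Hermite polynomials. Since $\phi$ is not affine, there is $n\ge2$ such that
$$\nu(t)=\int Dz\,\phi(t+s_lz)\,\mathrm{He}_n(z)$$
does not vanish at $t=0$. As $\nu$ is analytic, $\nu(m_l)\neq0$ almost surely.

Put $s(x)^2=\sigma_w^2|h^\circ(x)|^2/M$, and define the test function
$$\psi(x)=s(x)^n\,\mathrm{He}_n\big(w\cdot h^\circ(x)/s(x)\big).$$
It is a polynomial in $w\cdot h^\circ(x)$ and $s(x)^2$. Its covariance kernel over $w$ is
$$n!\,\big(\sigma_w^2\,h^\circ(x)\cdot h^\circ(x')/M\big)^n,$$
which has Hilbert–Schmidt norm $\mathcal O(1/M)$ by (A.2).

Let $\Pi$ project onto the span of the constants and the preceding units. It does not depend on $w$ and has rank at most $LM$. Cauchy–Schwarz for the Hilbert–Schmidt inner product gives $\mathbb E\|\Pi\psi\|_2^2\le KM^{-1/2}$.

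Next, condition on the earlier layers and on $x,x'$. The vector $(\beta,\,w\cdot h^\circ(x),\,w\cdot h^\circ(x'))$ is centered Gaussian, and by (A.2) its covariance tends to $\operatorname{diag}(q_2^l,s_l^2,s_l^2)$. Write the following square as an average over $x,x'$. Uniform integrability then gives
$$\mathbb E\big(\mathrm E[h_i^l\psi]-s_l^n\nu(\beta)\big)^2\to0 .$$
Thus $\mathrm E[h_i^l\psi]$ converges in law to a variable with no atom at zero. On the other hand,
$$|\mathrm E[h_i^l\psi]|\le r\,\|\psi\|_2+\|h_i^l\|_2\,\|\Pi\psi\|_2 ,$$
where $\|\psi\|_2$ and $\|h^l_i\|_2$ are $\mathcal O(1)$. This proves (B.1).

By Markov's inequality, for small $c$ and with probability at least $1-\gamma/2$, all but $\gamma M/2$ units have $r\ge c$. Let $k$ be the number of these good units. Discarding other units only increases the distances, so their principal submatrix of $\Sigma$ has determinant at least $c^{2k}$. Its norm is at most $K$. It therefore has at most $k\log(K/c^2)/\log(K/c')$ eigenvalues below $c'$. Choose $c'$ small and use interlacing. ∎

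### B.2 Proof of the lower bounds

Let $J$ use $B$ bits per readout weight. Put $j_0=\lceil\varepsilon P/3\rceil$ and $\tau=\sigma_{j_0}(T)$.

**Step 1: the bulk is at most $K\tau^2/M$.** The rows of the last layer contribute a matrix of rank at most $C(M+1)$ to $G^{1/2}J$. For large $M$ we have $2j_0+C(M+1)\le\varepsilon P$. Weyl's inequalities for sums and products give
$$\lambda_{\varepsilon P}(G_J)\le\tau^2\lambda_{j_0}(G)\le\tau^2\operatorname{tr}G/j_0\le K\tau^2/M.\tag{B.2}$$
We may therefore assume $\tau>0$.

**Step 2: functions that the last layer cannot cancel.** Fix $\gamma\le\varepsilon/(8L)$, small also relative to $\eta$. Work on the event that the hidden weights have bounded operator norms, and that $\Sigma$ and each $\bar Y^l$ have at most $\gamma M$ singular values below $c$. This event depends only on the hidden parameters.

Consider the functions $v\cdot\mathbf h$ with $v$ in the spectral subspace where $\Sigma\ge c$. Let $\mathcal Z$ consist of those that are orthogonal to all the $h_i^{L-1}$. Then
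$$(L-1)M-\gamma M\le\dim\mathcal Z\le LM .$$
From now on, $\Pi$ is the projection onto $\mathcal Z$. It annihilates every affine function of $h^{L-1}$.

For $\psi=v\cdot\mathbf h\in\mathcal Z$, (A.1) gives $\|\psi\|_4\le K|v|\le K\|\psi\|_2$. Take $\psi=\Pi\dot f_*$. By Hölder's inequality,
$$\|\psi\|_2^2=\mathrm E[\psi\dot f_*]\le\|\psi\|_4\,\|\omega^{-1/2}\|_4\,\|\sqrt\omega\,\dot f_*\|_2 .$$
With (A.3) and (A.4), this yields
$$\dot\theta^\top G\dot\theta\ge c\,\|\Pi\dot f_*\|_2^2.\tag{B.3}$$

Let $\mathbf h_-$ be $\mathbf h$ without its last $M$ coordinates. Define $\Gamma:\mathbb R^{(L-1)M}\to\mathcal Z$ by $\Gamma y=\Pi(y\cdot\mathbf h_-)$, so that $\|\Gamma\|\le K$. For $\psi=v\cdot\mathbf h\in\mathcal Z$, orthogonality to $h^{L-1}$ gives
$$|\Gamma^*\psi|^2=|\mathrm E[\psi\mathbf h_-]|^2=|\Sigma v|^2\ge c\|\psi\|_2^2 .$$
Hence $\Gamma$ is bounded below on a subspace of codimension at most $\gamma M$.

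For a change $V=(V^1,\dots,V^{L-1})$ of the hidden weights, define
$$\Lambda(V)=\Gamma\begin{pmatrix}(V^1)^\top\bar Y^1\\ \vdots\\ (V^{L-1})^\top\bar Y^{L-1}\end{pmatrix}:\ \mathbb R^M\to\mathcal Z .$$
Its Hilbert–Schmidt norm satisfies $|\Lambda(V)|\le K|V|$. It also satisfies $|\Lambda(V)|\ge c|V|$ on a subspace of codimension at most $L\gamma M^2\le\varepsilon M^2/8$, because each $\bar Y^l$, and $\Gamma$, costs at most $\gamma M^2$ constraints.

Suppose the hidden biases do not change and $V^l\bar h^{l-1}=0$ for all $l<L$. Then, however the last layer changes,
$$\Pi\dot f_*=\Lambda(V)a+\Pi\sum_{l<L}\Phi^lV^l.\tag{B.4}$$

**Step 3: no candidate avoids the readout.** For each matrix in the list, take the span of its first $j_0$ left singular vectors. Intersect it with the at most $2LM$ constraints just stated, and call the result $\mathcal V$. Then $\dim\mathcal V\ge\varepsilon M^2/4$. Both $\mathcal V$ and $\Lambda$ are determined by data independent of $a$.

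Let $H=\sum_V\Lambda(V)^*\Lambda(V)$, where the sum runs over an orthonormal basis of $\mathcal V$. This $M\times M$ matrix has $\operatorname{tr}H\ge cM^2$ by Step 2. For a unit vector $y$, the number $y^\top Hy$ is the squared Hilbert–Schmidt norm of $V\mapsto\Lambda(V)y$ on $\mathcal V$. That map has rank at most $LM$ and norm at most $K$, so $\|H\|\le KM$. Consequently, for some $c_1>0$, the matrix $H$ has at least $n=\lceil c_1M\rceil$ eigenvalues of size at least $c_1M$.

Conditionally on the hidden parameters and the list, $a^\top Ha$ thus dominates $c_1\sigma_a^2\chi^2_n$. Put
$$\rho=e^{-3}\,2^{-2BC/c_1}.$$
The Chernoff bound gives
$$\mathbb P(\chi_n^2\le\rho n)\le(e\rho)^{n/2}\le e^{-n}2^{-BCM}.$$
By a union bound, $a^\top Ha\ge c\rho M$ for every member of the list, except with probability $e^{-n}$.

Now take the selected member $T$. The map $V\mapsto\Lambda(V)a$ on its space $\mathcal V$ has squared Hilbert–Schmidt norm at least $c\rho M$, rank at most $LM$, and norm at most $K$. Hence, for some $c_2>0$, at least $c_2\rho M$ of its squared singular values are at least $c_2\rho$.

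**Step 4: conclusion.** By (A.5) and Cauchy–Schwarz, the last term of (B.4), viewed as a map of $V$, has squared Hilbert–Schmidt norm
$$\sum_{l<L}\operatorname{tr}\big(\Pi\,\Phi^l(\Phi^l)^*\big)\le K\sqrt M .$$
So at most $K\sqrt M/\rho$ of its squared singular values exceed $c_2\rho/4$.

Suppose $\rho\ge K_1M^{-1/4}$ for a large constant $K_1$. Then there is a subspace of $\mathcal V$, of dimension at least $c_2\rho M/2$, on which
$$\|\Pi\dot f_*\|_2^2\ge c_2\rho|V|^2/4 .$$
For $V$ in this subspace, the pseudoinverse gives $\zeta=T^+V$ with $T\zeta=V$ and $|\zeta|\le|V|/\tau$. Applying (B.3) to $\dot\theta=J\zeta$, and then using (B.2), we obtain
$$\lambda_{c\rho M}(G_J)\ge c\rho\tau^2\ge c'\rho M\,\lambda_{\varepsilon P}(G_J).$$
For $B=0$, the number $\rho$ is a constant, and Theorem 3.1 follows.

If instead $\rho<K_1M^{-1/4}$, then $\lambda_{max}\ge\lambda_{\varepsilon P}\ge K_1^{-4}\rho^4M\lambda_{\varepsilon P}$ trivially. In both cases $\lambda_{max}\ge c\rho^4M\lambda_{\varepsilon P}$, which is Theorem 4.3(a). ∎

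## C Derivation of the upper bounds

We repeatedly use the following consequence of the min–max principle, for a square matrix $J$ and a scalar $\alpha$:
$$\operatorname{rank}(J-\alpha I)\le k\quad\Longrightarrow\quad\lambda_j(G_J)\ge\alpha^2\lambda_{j+k}(G).\tag{C.1}$$

### C.1 Derivation of Theorem 3.2

Differentiating (1) gives
$$\dot u^l=V^l(h^{l-1})^\circ+W^l(\dot h^{l-1})^\circ+\dot\beta^l,\qquad \dot h^l=D^l\dot u^l,\qquad \dot h^0=0 .$$
By (A.1) and induction,
$$\|\dot u^l\|_2\le K(|V|+|\dot\beta|)\qquad(l\le L).\tag{C.2}$$
The case $l=L$ and (A.3) give $\lambda_{max}(G_J)\le K$. The Jacobian differs from the identity only in the $O(M)$ rows of the biases. The lower bound follows from (C.1) and (A.6). ∎

### C.2 Derivation of inequality (3)

Assume (i) and (iii).

**Lemma C.1.** *For $l<L$, we have $|\bar\delta^l-d^l|=\mathcal O(M^{-1/2})$. Each column $\delta_k^l$ of $\delta^l$ satisfies $\|\nabla_x\delta_k^l\|=\mathcal O(\sqrt{\log M/M})$.*

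*Proof.* Use the notation $w,h,\beta,s(x)$ from the proof of Lemma B.2, and condition on the earlier layers. We have $\bar D^l_{ii}=\Psi(\beta,w)$, where
$$\Psi(t,w)=\mathrm E\,\phi'(t+w\cdot h^\circ).$$
By (A.1), $\Psi$ is Lipschitz in $w$ with constant $\mathcal O(1)$, uniformly in $t$.

Resample the component of $w$ along $\bar h$ to obtain $w'$, and put $w'=w$ if $\bar h=0$. Then $w'$ has the law of $w$, it is independent of $\beta$, and $|w-w'|=\mathcal O(M^{-1/2})$. The entries of $w'$ have variance $\sigma_w^2/M$. Hence the Poincaré inequality in $w'$, followed by (A.2), gives
$$\Psi(\beta,w)=\mathrm E\int Dz\,\phi'(\beta+s(x)z)+\mathcal O(M^{-1/2})=\mu_l(\beta)+\mathcal O(M^{-1/2}).$$
Thus $|\bar D^l-\operatorname{diag}\mu_l(\beta^l)|=\mathcal O(1)$.

Let $Y_0^l$ be $\hat Y^l$ with each $\bar D^j$ replaced by $\operatorname{diag}\mu_j(\beta^j)$, so that $d^l=Y_0^l(W^L)^\top$. Telescoping and Lemma A.3 give $|\bar Y^l-Y_0^l|=\mathcal O(1)$. Multiplying by the independent matrix $(W^L)^\top$ proves the first claim.

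For the second claim we use the sup norm of the backward signal, as in [22]. Given $x$ and the hidden parameters, $e^l=(W^{l+1})^\top\delta_k^{l+1}$ is a centered Gaussian vector. Its coordinate variances are uniformly $\mathcal O(1/M)$, so $\max_i|e^l_i|=\mathcal O(\sqrt{\log M/M})$. Since $\delta^l_k=D^le^l$,
$$\|\nabla_x\delta_k^l\|\le K\max_i|e_i^l|\;\|\nabla_xu^l\|+K\|W^{l+1}\|\,\|\nabla_x\delta_k^{l+1}\| .$$
Downward induction from $\nabla_x\delta^L=0$ finishes the proof. ∎

In the coordinates (1), we have $\mathrm E\dot f=\dot\beta^L$, and the chain rule gives
$$\dot f=\sum_{l=1}^L(\delta^l)^\top\big(V^l(h^{l-1})^\circ+v^l\big),\qquad v^l=\dot\beta^l-W^l\,\mathrm E\dot h^{l-1}.\tag{C.3}$$
By (C.2), $|v^l|\le K(|V|+|\dot\beta|)$. It remains to bound the variance of each summand. Fix a layer and an output, and drop their indices. Up to a constant, the summand is
$$\bar\delta^\top Vh^\circ+(\delta^\circ)^\top v+(\delta^\circ)^\top Vh^\circ .$$

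By (A.1) and Lemma C.1, the first term has variance at most $K|d^\top V|^2+K|V|^2/M$. The second has variance at most $K|v|^2\log M/M$. For the third we iterate the Poincaré inequality, a standard device (see [23]). Its gradient is
$$(\nabla_x\delta)^\top Vh^\circ+(\nabla_xh)^\top V^\top\delta^\circ .$$
Hölder's inequality, (A.1) with $p=4$, and Lemma C.1 bound the $L^2$ norm of each part by $K|V|\sqrt{\log M/M}$. So the third term has variance at most $K|V|^2\log M/M$.

The events used do not depend on the direction. This proves (3). ∎

### C.3 Derivation of Theorem 4.1

Given $\xi$, (2) determines the weights from the top down. The relation $b^l=\beta^l-W^l\bar h^{l-1}$ then determines the biases from the bottom up. Conversely, $\theta$ determines $\beta^l=\bar u^l$, then $d^l$, and then $\Xi^l=R^lW^l$ for $l<L$. Both maps are $C^1$, because $\phi'$ is bounded and continuous and $R^l$ is positive definite.

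We first show that $|\dot R|\le\sqrt2\,|\dot d|$, a special case of the Araki–Yamagami inequality [24]. Write $d=RO$ with $\|O\|\le1$, and put $Z=\dot d\,O^\top$. Differentiating $R^2$ gives
$$R\dot R+\dot RR=ZR+RZ^\top .$$
In an eigenbasis of $R$, the entry $\dot R_{ij}$ is therefore a convex combination of $Z_{ij}$ and $Z_{ji}$. Hence $|\dot R|^2\le2|Z|^2\le2|\dot d|^2$.

Now take a unit direction $(\dot\Xi,\dot\beta)$. For $l<L$, differentiating (2) gives
$$|\dot d^l|\le K\big(|\dot\beta^l|+|(d^{l+1})^\top V^{l+1}|+|\dot d^{l+1}|\big),\qquad R^lV^l=\dot\Xi^l-\dot R^lW^l .$$
Moreover,
$$|R^lV^l|^2=|V^l|^2/M+|(d^l)^\top V^l|^2 .$$
Starting from $\dot d^L=0$ and $|V^L|\le1$, downward induction yields
$$|V^l|\le K\sqrt M,\qquad |(d^l)^\top V^l|\le K.\tag{C.4}$$
By (3) and (A.3), $\lambda_{max}(G_J)\le K\log M$.

Finally, $(R^l)^{-1}-\sqrt M\,I$ has rank at most $C$, and $\dot R^l$ is a linear function of the $CM$ entries of $\dot d^l$. The biases and the readout occupy only $O(M)$ rows. Hence $J-\sqrt M\,I$ has rank at most $KM$. The remaining statements follow from (C.1) and (A.6). ∎

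### C.4 Derivation of Corollary 4.2

Fix weights for which the preceding bounds hold. We have $\|\delta^l(x)\|\le K$ and $|(h^l)^\circ(x)|\le K(|x|+\sqrt M)$. Thus (C.3) and (C.4) give
$$|\nabla_\xi f(x)|^2\le KM(|x|^2+M).$$
This variable has mean $\operatorname{tr}F_J\ge cP$ and variance at most $KP^2$. Chebyshev's inequality gives $m_\lambda(\Theta)\ge c$ once $N\ge K$.

For the largest eigenvalue we use the matrix Chernoff bound [25]. Let $X_n$ be independent positive semidefinite $P\times P$ matrices with $\|X_n\|\le r$ and $\|\sum_n\mathbb EX_n\|\le m$. Then, for $t\ge m$,
$$\mathbb P\Big(\Big\|\sum_nX_n\Big\|\ge t\Big)\le P\,(em/t)^{t/r}.$$
Take
$$X_n=\nabla_\xi f(x(n))\nabla_\xi f(x(n))^\top\,\mathbf 1\{|x(n)|\le2\sqrt M\}.$$
Since $N\le P$, all the indicators equal one with probability tending to one. We may take $r=KP$ and, by Theorem 4.1, $m=KP\log M$. A large multiple $t$ of $P\log M$ makes the bound tend to zero. When all the indicators equal one, $\sum_nX_n$ and $P\Theta$ have the same non-zero eigenvalues. ∎

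### C.5 Derivation of Theorem 4.3(b)

With the required probability, $W^L$ lies in the Frobenius ball of radius $K$. By a volume argument, this ball has a net of at most $2^{BCM}$ points with mesh $3K2^{-B}$. Replace $W^L$ by the nearest net point in the formulas for $d^l$ and $R^l$, keeping the hidden parameters fixed. Call the results $\hat d^l$ and $\hat R^l$. Then $|\hat d^l-d^l|\le K2^{-B}$.

Define $J$ in the coordinates (1) by $V^l=(\hat R^l)^{-1}\dot\Xi^l$ for $l<L$ and $V^L=\dot\Xi^L$, with $\dot\beta$ unchanged. Its hidden rows depend on the readout only through the net point. For a unit direction and $l<L$,
$$|V^l|\le\sqrt M,\qquad |(d^l)^\top V^l|\le1+K2^{-B}\sqrt M .$$
Inequality (3) gives the bound on $\lambda_{max}$. The matrix $J-\sqrt M\,I$ again has rank $O(M)$, so (C.1) and (A.6) give the bound on $\lambda_{\varepsilon_0P}$. ∎
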